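\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\Y}{\mathbb{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\sep}{\operatorname{sep}}

\title{\large\bf LINES OF DESCENT FOR GENERAL $\beta$-JACOBI PROCESSES}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that, for all $\beta,a,b>0$, the $n$-particle $\beta$-Jacobi processes with a given value of $a+b+2n$ have a common dual. It is a pure death chain on Young diagrams, which for $n=1$ counts the lines of descent in Kingman's coalescent. The chain comes down from $n$ infinite rows, and its entrance law gives a positive Jack polynomial expansion of the transition density when all particles start at one endpoint. At small times the rows fluctuate as a stationary $\beta$-Dyson Ornstein-Uhlenbeck process. For $a,b>1$, the Dixon-Anderson kernel acts on the diagrams by removing a random horizontal strip. As an application, we prove separation cutoff with a Gumbel profile for the Dixon-Anderson Gibbs sampler of the $\beta$-Jacobi ensemble, started with all particles at one endpoint, when $\beta$ is fixed, $a,b>1$, $n\to\infty$ and $\log(a+b)=o(n)$.
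\end{abstract}

\section{Introduction}

This note is concerned with a question suggested by the intertwining relation of \cite{Assiotis}. That relation links the $\beta$-Jacobi process with $n+1$ particles and parameters $(a-1,b-1)$ to the one with $n$ particles and parameters $(a,b)$, and so it preserves $a+b+2n$. What do the processes with a given value of this quantity have in common? For one particle the answer is classical: Wright-Fisher diffusions with the same total mutation rate have the same genealogy. We show that this answer persists for all $n$ and $\beta$, once the number of ancestors is replaced by a Young diagram.

Let us first describe the processes. Fix $\beta>0$ and $a,b>0$, and put
\[
\theta=\frac{\beta}{2},\qquad p=a+n-1,\qquad N=a+b+2n-2 .
\]
Both $p$ and $N$ are unchanged by $(n,a,b)\mapsto(n+1,a-1,b-1)$. The $\beta$-Jacobi process of Demni \cite{Demni} lives in $W^n=\{0\le x_1\le\dots\le x_n\le1\}$ and has generator
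\begin{align}\label{generator}
\A^{(n)}=\sum_{i=1}^n x_i(1-x_i)\partial_i^2+\theta\sum_{i=1}^n\Big(a-(a+b)x_i+\sum_{j\ne i}\frac{2x_i(1-x_i)}{x_i-x_j}\Big)\partial_i .
\end{align}
This is the process of \cite{Assiotis} at half speed. Its semigroup $Q^{(n)}(t)$ is the unique Feller semigroup on $W^n$ that acts on symmetric polynomials as $e^{t\A^{(n)}}$; the short construction is recalled in Section 3. For $\beta\ge1$, It\^o's formula identifies it with the semigroup of the strong solution of the corresponding SDE \cite{GM}. It is reversible for the $\beta$-Jacobi ensemble, the probability measure
\[
\M^{(n)}(dx)\propto\prod_{i=1}^n x_i^{\theta a-1}(1-x_i)^{\theta b-1}\prod_{i<j}(x_j-x_i)^{2\theta}\,dx .
\]

Next we describe the dual. Let $\Y_n$ be the set of Young diagrams with at most $n$ rows. The box in row $i$ and column $j$ has content $c(\square)=j-1-\theta(i-1)$, and $(u)_\nu=\prod_{\square\in\nu}(u+c(\square))$. We call \emph{ancestral process} the Markov chain $\nu(t)$ on $\Y_n$ that removes a box from row $i$ at rate
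\begin{align}\label{rates}
r_i(\nu)=k_i(k_i+\gamma)\prod_{j\ne i}\Big(1-\frac{\theta}{k_i-k_j}\Big),\qquad k_i=\nu_i+\theta(n-i),\quad \gamma=\theta(N-n+1)-1 .
\end{align}
This rate is positive if $\nu-e_i$ is a diagram and zero otherwise. Write $\R^{(n)}$ for the generator and $R^{(n)}(t)$ for the transition matrix. With $P_\nu$ the Jack polynomial of parameter $\theta$ and $1_n=(1,\dots,1)$, set
\[
h_\nu(x)=h^{(n)}_\nu(x)=\frac{(\theta N)_\nu}{(\theta p)_\nu}\,\frac{P_\nu(x)}{P_\nu(1_n)},\qquad \nu\in\Y_n .
\]
Each $h_\nu\M^{(n)}$ is a probability measure, by (\ref{Kadell}) below.

\begin{thm}\label{ThmDual}
Let $\beta,a,b>0$.
\begin{enumerate}
\item[(i)] The rates (\ref{rates}) depend only on $\nu$, $i$, $\theta$ and $N$. For all $\nu\in\Y_n$ and $t\ge0$,
\begin{align}\label{duality}
Q^{(n)}(t)h_\nu=\sum_{\mu}R^{(n)}(t)(\nu,\mu)\,h_\mu .
\end{align}
\item[(ii)] For each $t>0$ there is a probability measure $d^{(n)}_t$ on $\Y_n$ such that $R^{(n)}(t')(\nu,\cdot)\to d_t^{(n)}$ in total variation as $\nu_n\to\infty$ and $t'\to t$. Moreover, $d^{(n)}_sR^{(n)}(t)=d^{(n)}_{s+t}$.
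\item[(iii)] For $t>0$,
\begin{align}\label{expansion}
Q^{(n)}(t)(1_n,dy)=\sum_{\mu\in\Y_n}d^{(n)}_t(\mu)\,h_\mu(y)\,\M^{(n)}(dy),
\end{align}
and the series converges locally uniformly for $y\in\mathbb{C}^n$.
\end{enumerate}
\end{thm}

We say that the ancestral process $(\nu(t))_{t>0}$ with entrance law $d^{(n)}_t$ is \emph{started from infinity}. The way in which it comes down is governed by the Gaussian $\beta$-ensemble. Let $(\mathsf{X}(s))_{s\in\mathbb{R}}$ be the stationary $\beta$-Dyson Ornstein-Uhlenbeck process on $\{x_1\ge\dots\ge x_n\}$ (see \cite{CL}), with generator and invariant law
\begin{align}\label{DOU}
\G=\frac32\sum_{i=1}^n\Big(\partial_i^2-x_i\partial_i+\sum_{j\ne i}\frac{\beta}{x_i-x_j}\partial_i\Big),\qquad
\mathsf{G}(dx)\propto\prod_{i}e^{-x_i^2/2}\prod_{i<j}(x_i-x_j)^\beta\,dx .
\end{align}

\begin{thm}\label{ThmDyson}
Fix $n$ and $\beta,a,b>0$, start the ancestral process from infinity, and put
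\[
V(t)=\Big(\sqrt{3t}\,\big(\nu_i(t)-t^{-1}\big)\Big)_{1\le i\le n}.
\]
As $t\downarrow0$, the finite dimensional distributions of $(V(te^s))_{s\in\mathbb{R}}$ converge to those of $\mathsf{X}$. In particular, $V(t)$ converges in law to $\mathsf{G}$.
\end{thm}

We now bring in the Dixon-Anderson kernel. Given $z_1\le\dots\le z_m$ and $s_1,\dots,s_m>0$, let $\mathsf{D}(z;s)$ be the law of the ordered roots of
\begin{align}\label{roots}
u\mapsto\sum_{i=1}^m w_i\prod_{j\ne i}(u-z_j),\qquad w\sim\mathrm{Dirichlet}(s_1,\dots,s_m).
\end{align}
It is weakly continuous in $z$. For distinct $z_i$, it is carried by the $y$ that interlace with $z$, and has density (\cite{Anderson}, \cite[Proposition 4.2.1]{Forrester})
\[
\frac{\Gamma(s_1+\dots+s_m)}{\Gamma(s_1)\cdots\Gamma(s_m)}\prod_{i<j}(z_j-z_i)^{1-s_i-s_j}\prod_{i<j}(y_j-y_i)\prod_{i,j}|y_i-z_j|^{s_j-1}.
\]
Suppose that $a,b>1$. \emph{Objects with superscript $(n+1)$ always carry the parameters $(a-1,b-1)$.} For $x\in W^{n+1}$ and $y\in W^n$, define the Feller kernels
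\[
\Lambda(x,\cdot)=\mathsf{D}(x;\theta,\dots,\theta),\qquad
U(y,\cdot)=\mathsf{D}\big((0,y,1);\theta(a-1),\theta,\dots,\theta,\theta(b-1)\big).
\]
The first is the kernel of \cite{Assiotis}. A comparison of densities shows that the second is its adjoint:
\begin{align}\label{adjoint}
\M^{(n+1)}(dx)\,\Lambda(x,dy)=\M^{(n)}(dy)\,U(y,dx).
\end{align}
For $\nu\in\Y_{n+1}$ and $\mu\in\Y_n$, write $\mu\prec\nu$ if $\nu_1\ge\mu_1\ge\nu_2\ge\dots\ge\mu_n\ge\nu_{n+1}$, that is, if $\nu/\mu$ is a horizontal strip. With $\psi_{\nu/\mu}$ the branching coefficient in (\ref{branching}), put
\begin{align}\label{link}
L(\nu,\mu)=\mathbf{1}_{\mu\prec\nu}\,
\frac{(\theta N)_\nu}{(\theta(N-n))_\nu}\,
\frac{(\theta(N-n-1))_\mu}{(\theta N)_\mu}\,
\frac{P_\mu(1_n)}{P_\nu(1_{n+1})}\,\psi_{\nu/\mu}.
\end{align}
Once again, $a$ and $b$ enter only through $N$.

\begin{thm}\label{ThmLink}
Let $\beta>0$ and $a,b>1$. Then $L$ is a Markov kernel from $\Y_{n+1}$ to $\Y_n$, and
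\begin{align}\label{Uh}
Uh^{(n+1)}_\nu=\sum_{\mu}L(\nu,\mu)h^{(n)}_\mu,\qquad\text{that is,}\qquad
\big(h^{(n+1)}_\nu\M^{(n+1)}\big)\Lambda=\sum_\mu L(\nu,\mu)\,h^{(n)}_\mu\M^{(n)} .
\end{align}
Furthermore, for all $t>0$,
\begin{align}\label{dualintertwining}
R^{(n+1)}(t)L=LR^{(n)}(t),\qquad d_t^{(n+1)}L=d_t^{(n)} .
\end{align}
\end{thm}

By (\ref{adjoint}), the kernel $S=U\Lambda$ on $W^n$ is a Gibbs sampler, reversible for the $\beta$-Jacobi ensemble $\M^{(n)}$. Theorem \ref{ThmLink} provides it with an ancestral process of its own, from which we find its mixing time when started at $1_n$. The separation distance of a probability measure $\pi$ on $W^n$ from equilibrium is $\sep(\pi)=1-\sup\{c:\pi\ge c\M^{(n)}\}$.

\begin{thm}\label{ThmGibbs}
Fix $\beta>0$ and $s\in\mathbb{R}$. Let $n\to\infty$, with $a=a_n>1$, $b=b_n>1$ and $\log(a+b)=o(n)$. Put
\[
\rho=\frac{n(N-n-1)}{(n+1)(N-n)},\qquad \kappa=\frac{n(N-1)(\theta N+1)}{N-n},\qquad
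\ell_n=\Big\lfloor\frac{\log\kappa+s}{\log(1/\rho)}\Big\rfloor .
\]
Then $\sep\big(S^{\ell_n}(1_n,\cdot)\big)\to1-\exp(-e^{-s})$.
\end{thm}

For example, if $a$ and $b$ are fixed then $\ell_n=n\log n+\frac n2(\log(2\beta)+s)+o(n)$.

\begin{rmk}
For $n=1$ the rate (\ref{rates}) is $k(k-1+\theta(a+b))$. Up to a factor $2$ in time, this is the death rate of the number of non-mutant lines of descent in Kingman's coalescent. In that case Theorem \ref{ThmDual} goes back to Griffiths \cite{Griffiths80} and Tavar\'e \cite{Tavare} (see also \cite{EG,GS}), and the Gaussian limit of $V(t)$ to Griffiths \cite{Griffiths84}.

The closest results on Young diagrams that we know of concern the $z$-measure diffusions on the Thoma simplex \cite{Korotkikh,Zhou,JackDual}. There the number of boxes is by itself a Kingman-type death process. Here, for $n\ge2$, the total jump rate depends on the shape and not only on the size, see (\ref{energy}). Rates of the form (\ref{rates}) without the factor $k_i+\gamma$ occur in the recent gateways for $\beta$-Laguerre processes \cite{KS26}. A related growth process was shown to converge to $\beta$-Dyson Brownian motion in \cite{GorinShkolnikov}.
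\end{rmk}

\begin{rmk}
Formula (\ref{OO}) below says that $\Lambda h_\nu^{(n)}=h_\nu^{(n+1)}$. So the relation $Q^{(n+1)}(t)\Lambda=\Lambda Q^{(n)}(t)$ of \cite{Assiotis} expresses the fact that the two diffusions share their ancestral process. The case $b=2$ of (\ref{Uh}) follows from \cite[Theorem 1.10]{KS25}, and elliptic analogues of the operators $\Lambda$ and $U$ are studied in \cite{Rains}.

Computing separation through an absorbed dual is the idea of Diaconis and Fill \cite{DF}. One-dimensional Gibbs samplers with polynomial eigenfunctions are analysed in \cite{DKS}. For the $\beta$-Jacobi diffusion, Wasserstein cutoff is proved in \cite{Chan}. Gumbel separation profiles for Brownian motion on spheres and projective spaces are obtained in \cite{CP}.
\end{rmk}

\begin{rmk}
The duality (\ref{duality}) holds for every starting point, whereas (\ref{expansion}) and Theorem \ref{ThmGibbs} concern the starting point $1_n$. The point $(0,\dots,0)$ is covered by the symmetry $x\mapsto1-x$, $a\leftrightarrow b$. For $n=1$ a positive expansion is known from every starting point. We do not know whether one exists for $n\ge2$, and we do not claim that $1_n$ is the slowest starting point.
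\end{rmk}

Since every term of (\ref{expansion}) is nonnegative, the separation distance of the diffusion can be read off exactly.

\begin{cor}
Let $\beta,a,b>0$ and let $T$ be the time at which the ancestral process started from infinity reaches $\emptyset$. For $t>0$, the density of $Q^{(n)}(t)(1_n,\cdot)$ with respect to $\M^{(n)}$ has nonnegative Taylor coefficients at the origin, and
\[
\sep\big(Q^{(n)}(t)(1_n,\cdot)\big)=\PP(T>t).
\]
In particular, this distance depends on $a$ and $b$ only through $a+b$.
\end{cor}
\begin{proof}
Each $h_\mu$ has nonnegative coefficients and is homogeneous of degree $|\mu|$. The density is therefore smallest at the origin, where it equals $d^{(n)}_t(\emptyset)=\PP(T\le t)$.
\end{proof}

A word on the method. As in \cite{RS} and \cite{Assiotis}, we start from the action of the generator and of $\Lambda$ on Jack polynomials. In those papers the matrix of the generator serves to compute moments. In the basis $h_\nu$ it is itself a Markov generator, and it does not involve $p$. We use this freedom twice, choosing $b=2$ to identify $L$ and $b=1$ to obtain a self-duality.

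\section{Preliminaries on Jack polynomials}

We list here the known results that will be used. The $P_\nu$, $\nu\in\Y_n$, are the Jack polynomials $P_\nu^{(1/\theta)}$ of \cite[VI.10]{Macdonald}, and they form a basis of the symmetric polynomials in $n$ variables. Each $P_\nu$ is homogeneous of degree $|\nu|$ and has nonnegative coefficients. Moreover $P_\nu(x,0)=P_\nu(x)$, $P_{\nu+1_n}=x_1\cdots x_nP_\nu$, and $P_\nu(1_n)/(\theta n)_\nu$ does not depend on $n$. The branching rule reads
\begin{align}\label{branching}
P_\nu(y_1,\dots,y_n,1)=\sum_{\mu\prec\nu}\psi_{\nu/\mu}P_\mu(y),\qquad \psi_{\nu/\mu}>0,\quad\psi_{\nu/\nu}=1 .
\end{align}

Let $\Omega_\nu=P_\nu/P_\nu(1_n)$. The eigenvalue equation of $P_\nu$ and \cite[(2.13a), (2.13b), (2.13d)]{BF} give, as in Step 1 of the proof in \cite{Assiotis},
\begin{align}\label{action}
\A^{(n)}\Omega_\nu=\sum_{i}\binom{\nu}{\nu-e_i}_{\!\theta}(\theta p+c_i)\,\Omega_{\nu-e_i}-E_\nu\Omega_\nu .
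\end{align}
The sum is over the removable boxes, $c_i=\nu_i-1-\theta(i-1)$ is the content of the removed box, and
\begin{align}\label{energy}
E_\nu=\sum_i\nu_i\big(\nu_i-1+\theta(N-2i+2)\big)=\theta N|\nu|+2\sum_{\square\in\nu}c(\square).
\end{align}
We also need the value of the generalized binomial coefficient \cite{Lassalle}. With $k_i=\nu_i+\theta(n-i)$,
\begin{align}\label{binomial}
\binom{\nu}{\nu-e_i}_{\!\theta}=k_i\prod_{j\ne i}\Big(1-\frac{\theta}{k_i-k_j}\Big).
\end{align}
The right hand side is unchanged when a zero row is appended to $\nu$ and $n$ is increased by one.

Finally, there are three integral formulas. The first is that of Okounkov and Olshanski \cite[Section 6]{OO}: for $z\in W^m$ and $\nu\in\Y_{m-1}$,
\begin{align}\label{OO}
\int P_\nu\,d\mathsf{D}(z;\theta,\dots,\theta)=\frac{(\theta(m-1))_\nu}{(\theta m)_\nu}P_\nu(z).
\end{align}
Coinciding $z_i$ are allowed, by continuity. The second is Kadell's integral \cite{Kadell97},
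\begin{align}\label{Kadell}
\int\Omega_\nu\,d\M^{(n)}=\frac{(\theta p)_\nu}{(\theta N)_\nu}.
\end{align}
The third is the Hua-Kadell integral \cite{Kadell93}: \emph{if $b=1$} then, with $C$ independent of $\nu$ and $\mu$,
\begin{align}\label{HuaKadell}
\int\Omega_\nu\Omega_\mu\,d\M^{(n)}=C\prod_{i,j=1}^n\frac{\Gamma(\nu_i+\mu_j+\theta(N+1-i-j))}{\Gamma(\nu_i+\mu_j+\theta(N+2-i-j))}.
\end{align}

Two consequences are worth recording. By positivity of the coefficients and Stirling's formula, there is $C=C(n,a,b,\theta)$ such that
\begin{align}\label{hbound}
|h_\mu(z)|\le C(1+|\mu|)^C\big(\max_i|z_i|\big)^{|\mu|},\qquad z\in\mathbb{C}^n .
\end{align}
Also, (\ref{Kadell}) gives $\int x_1\cdots x_n\,h_\nu\,d\M^{(n)}=\prod_i\frac{\nu_i+\theta(p-i+1)}{\nu_i+\theta(N-i+1)}$, which tends to $1$ as $\nu_n\to\infty$. Hence
\begin{align}\label{concentration}
h_\nu\M^{(n)}\to\delta_{1_n}\quad\text{weakly, as }\nu_n\to\infty .
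\end{align}

\section{Proofs}

We take the four theorems in order and divide each proof into steps. The superscript $(n)$ is dropped when only one level is involved, and $(m^n)$ is the diagram with $n$ rows of length $m$.

\begin{proof}[Proof of Theorem \ref{ThmDual}]\mbox{}

\paragraph{Step 1} We recall why the semigroup exists and is reversible. Symmetric polynomials are dense in $C(W^n)$, and $\A$ preserves the finite dimensional space of those of degree at most $m$, for each $m$. Also $\A1=0$. By the Hille-Yosida theorem \cite[Theorem 4.2.2]{EK}, it is enough to check the positive maximum principle.

Let $\sigma(z)=z(1-z)$, and let a symmetric polynomial $f$ attain its maximum over $[0,1]^n$ at $x$. At this point $\sigma(x_i)\partial_i^2f\le0$, $(a-(a+b)x_i)\partial_if\le0$ and $\sigma(x_i)\partial_if=0$. The polynomial
\[
\frac{\sigma(x_i)\partial_if-\sigma(x_j)\partial_jf}{x_i-x_j}
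\]
therefore vanishes at $x$ if $x_i\ne x_j$. If $x_i=x_j$, it equals $\sigma'(x_i)\partial_if+\frac12\sigma(x_i)(\partial_i-\partial_j)^2f\le0$. So $\A f(x)\le0$.

If $w$ is the symmetric extension of the density of $\M$ to the cube, then $\A f=w^{-1}\sum_i\partial_i(\sigma(x_i)w\,\partial_if)$. The function $\sigma(x_i)w$ is absolutely continuous in $x_i$ and vanishes at $x_i=0,1$. Integration by parts shows that $\A$ is symmetric in $L^2(\M)$ on symmetric polynomials, and hence $Q(t)$ is reversible.

\paragraph{Step 2} We prove (i). Since $\theta N+c_i=k_i+\gamma$, formula (\ref{binomial}) gives $r_i(\nu)=\binom{\nu}{\nu-e_i}_\theta(\theta N+c_i)$, which involves neither $n$ nor $p$. Multiplying (\ref{action}) by $(\theta N)_\nu/(\theta p)_\nu$ yields
\[
\A h_\nu=\sum_ir_i(\nu)h_{\nu-e_i}-E_\nu h_\nu .
\]
Integrate this against $\M$. The left side gives $0$ and each $h_\mu$ gives $1$, so $\sum_ir_i(\nu)=E_\nu$. Thus $\A h_\nu=\sum_\mu\R(\nu,\mu)h_\mu$. Exponentiating on the finite set of subdiagrams of $\nu$ gives (\ref{duality}).

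\paragraph{Step 3} We bound the size of $\nu(t)$, uniformly in the initial diagram. For $i\le n$ we have $N-2i+2\ge a+b$. So (\ref{energy}) gives $E_\nu\ge c_0|\nu|^2$, with $c_0=\min(1,\theta(a+b))/n$. The time spent at size $j$ is therefore at most $\mathsf{e}_j/(c_0j^2)$, where the $\mathsf{e}_j$ are independent standard exponentials. For $\ell\ge1$, the exponential Markov inequality with parameter $c_0\ell^2/2$ gives
\begin{align}\label{tail}
\PP_\nu\big(|\nu(t)|\ge\ell\big)\le e^{-c_0t\ell^2/2}\prod_{j\ge\ell}\Big(1-\frac{\ell^2}{2j^2}\Big)^{-1}\le\exp\big(2\ell-c_0t\ell^2/2\big).
\end{align}

\paragraph{Step 4} We prove (ii) and (iii). By (\ref{tail}), any sequence of pairs $(\nu,t')$ with $\nu_n\to\infty$ and $t'\to t$ has a subsequence along which $R(t')(\nu,\cdot)$ converges in total variation to a probability measure $d$. This limit also satisfies (\ref{tail}). Reversibility and (\ref{duality}) give
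\[
(h_\nu\M)Q(t')=\sum_\mu R(t')(\nu,\mu)\,h_\mu\M .
\]
The left side converges weakly to $Q(t)(1_n,\cdot)$, by (\ref{concentration}) and the Feller property. The right side converges in total variation to $\sum_\mu d(\mu)h_\mu\M$.

By (\ref{hbound}) and (\ref{tail}), the series $\sum_\mu d(\mu)h_\mu$ converges locally uniformly on $\mathbb{C}^n$. Its sum is an entire function which is a density of $Q(t)(1_n,\cdot)$, and so does not depend on the subsequence. Its homogeneous components determine $d$, because the $h_\mu$ are linearly independent. This proves the convergence in (ii), as well as (iii). The identity $d_sR(t)=d_{s+t}$ follows by passing to the limit in the Chapman-Kolmogorov equation.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmDyson}]
Put $\epsilon=\sqrt{3t}$ and $x_i=\epsilon(k_i-t^{-1})$. Let $x(s)$ be this vector, evaluated along the ancestral process at time $t=e^s$. Since $k_i-\nu_i$ is constant, it suffices to prove that $x(s+\cdot)$ converges to $\mathsf{X}$ in finite dimensional distributions as $s\to-\infty$.

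\paragraph{Step 1} We expand the generator. For a symmetric polynomial $F$ of degree at most $d$ and $j=0,1,2$, let
\[
D_jF=\sum_ix_i^j\prod_{l\ne i}\Big(1-\frac{\theta\epsilon}{x_i-x_l}\Big)\big(F(x-\epsilon e_i)-F(x)\big).
\]
This is symmetric in $x$ and becomes a polynomial when multiplied by the Vandermonde determinant. Hence it is itself a polynomial in $(x,\epsilon)$. It vanishes at $\epsilon=0$, and by homogeneity the coefficient of $\epsilon^r$ has degree at most $d+j-r$. The coefficient of $\epsilon$ is $-\sum_ix_i^j\partial_iF$, and the coefficient of $\epsilon^2$ in $D_0F$ is
\[
\frac12\sum_i\partial_i^2F+\theta\sum_{i}\sum_{l\ne i}\frac{\partial_iF}{x_i-x_l}.
\]
We have $tk_i(k_i+\gamma)=3\epsilon^{-2}+\gamma+(2\epsilon^{-1}+\gamma\epsilon/3)x_i+x_i^2/3$. At fixed $k$, we also have $t\,\partial_tx_i=x_i/2+3/\epsilon$. So the time-dependent generator of $x(s)$ is
\[
\G_\epsilon=\Big(\frac3{\epsilon^2}+\gamma\Big)D_0+\Big(\frac2\epsilon+\frac{\gamma\epsilon}3\Big)D_1+\frac13D_2+\sum_i\Big(\frac{x_i}2+\frac3\epsilon\Big)\partial_i .
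\]
The terms of order $\epsilon^{-1}$ cancel, and we are left with
\begin{align}\label{Geps}
\G_\epsilon F=\G F-\frac\epsilon3\sum_ix_i^2\partial_iF+\epsilon\,\mathcal{E}_\epsilon F .
\end{align}
Here $\G$ is the operator (\ref{DOU}), and $\mathcal{E}_\epsilon$ is a linear operator on symmetric polynomials of degree at most $d$ which depends polynomially on $\epsilon$.

\paragraph{Step 2} We show that all moments of $x(s)$ stay bounded as $s\to-\infty$. Take $F=(\sum_ix_i^2)^q$ with $q\in\mathbb{N}$. Since $\epsilon x_i/3=tk_i-1\ge-1$ and $x_i\partial_iF\ge0$, the middle term of (\ref{Geps}) is at most $\sum_ix_i\partial_iF=2qF$. Also, $\G F+3qF$ has degree at most $2q-2$. Hence there are $C_q$ and $t_q>0$ such that
\[
\G_\epsilon F\le-\tfrac12F+C_q\qquad\text{at all states, for }t\le t_q .
\]
Run the chain from $(m^n)$ at time $1/m$. It has finitely many states, and its initial value $x_i=\sqrt{3/m}\,\theta(n-i)$ is bounded in $m$. By Gronwall's inequality, $\E F(x)$ is bounded uniformly in $m$ and in $t\in[1/m,t_q]$. By Theorem \ref{ThmDual}(ii) and Fatou's lemma, the same bound holds for the process started from infinity, for all $t\le t_q$.

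\paragraph{Step 3} We identify the limit. By (\ref{tail}), $|\nu(t)|$ has all moments, and it decreases with $t$. So Dynkin's formula applies to polynomials on compact intervals of $s$. Write $\epsilon(s)=\sqrt{3e^s}$ and let $\mathcal{F}_s$ be the natural filtration. For a symmetric polynomial $F$ and $u\ge0$,
\[
\E\big[F(x(s+u))\,\big|\,\mathcal{F}_s\big]-(e^{u\G}F)(x(s))
=\int_0^u\E\Big[\big((\G_{\epsilon(s+v)}-\G)e^{(u-v)\G}F\big)(x(s+v))\,\Big|\,\mathcal{F}_s\Big]dv .
\]
By (\ref{Geps}) and Step 2,
\begin{align}\label{Duhamel}
\E\big[F(x(s+u))\,\big|\,\mathcal{F}_s\big]-(e^{u\G}F)(x(s))\to0\quad\text{in }L^2,\text{ as }s\to-\infty .
\end{align}
On homogeneous symmetric polynomials of degree $j$, the operator $\G$ acts as $-3j/2$ plus a term that lowers the degree. It also satisfies $\int\G F\,d\mathsf{G}=0$. Therefore $e^{u\G}F$ converges coefficientwise to the constant $\int F\,d\mathsf{G}$ as $u\to\infty$. Take expectations in (\ref{Duhamel}), let $s\to-\infty$, and then let $u\to\infty$ using Step 2. This gives
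\[
\lim_{s\to-\infty}\E F(x(s))=\int F\,d\mathsf{G}.
\]

By It\^o's formula, the semigroup of $\mathsf{X}$ acts on symmetric polynomials as $e^{u\G}$. Induction on $r$, using (\ref{Duhamel}) and Step 2, now shows that
\[
\E\prod_{j=1}^rF_j\big(x(s+s_j)\big)\to\E\prod_{j=1}^rF_j\big(\mathsf{X}(s_j)\big)
\]
for all $s_1<\dots<s_r$ and all symmetric polynomials $F_j$. If the coordinates of each of the $r$ vectors are permuted independently and uniformly, this is convergence of all joint moments. The limit has Gaussian tails and so is determined by its moments. Convergence in law follows, and it is preserved when the coordinates are put back in order.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmLink}]\mbox{}

\paragraph{Step 1} We describe the action of $U$ on polynomials. Let $x\sim U(y,\cdot)$, and denote the Dirichlet weights of the nodes $0,y_1,\dots,y_n,1$ by $w_0,\dots,w_{n+1}$. By (\ref{roots}), the elementary symmetric polynomial $\mathrm{e}_r(x)$ is linear in $w$, and is a polynomial of degree at most $r$ in $y$. Its part of degree $r$ is
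\[
(w_0+w_{n+1})\,\mathrm{e}_r(y)+\sum_{i=1}^nw_i\,\mathrm{e}_r\big((y_j)_{j\ne i}\big).
\]
The weights $w_1,\dots,w_n$ are exchangeable, and the moments of $w$ are rational in $(a,b)$. So $U$ maps symmetric polynomials to symmetric polynomials without raising the degree, and we may write
\[
Uh_\nu^{(n+1)}=\sum_{|\mu|\le|\nu|}L_{a,b}(\nu,\mu)\,h^{(n)}_\mu
\]
with coefficients that are rational in $(a,b)$. The law of $(w_0+w_{n+1},w_1,\dots,w_n)$ depends on $(a,b)$ only through $a+b$. Hence the same is true of the part of degree $|\nu|$ of $UP_\nu$.

By (\ref{OO}), $\Lambda h_\mu^{(n)}=h_\mu^{(n+1)}$ for $\mu\in\Y_n$. Theorem \ref{ThmDual}(i) then gives $\A^{(n+1)}\Lambda=\Lambda\A^{(n)}$ on symmetric polynomials. Taking adjoints by means of (\ref{adjoint}), we get $U\A^{(n+1)}=\A^{(n)}U$, which in terms of matrices is
\begin{align}\label{matrixintertwining}
\R^{(n+1)}L_{a,b}=L_{a,b}\R^{(n)} .
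\end{align}

\paragraph{Step 2} We show that $L_{a,2}=L$. Let $b=2$, and suppose first that $a\ge2$ is an integer. Let $z\in W^{n+a}$ consist of $a-1$ zeros, the points $y$, and the point $1$. By the aggregation property of the Dirichlet law, a sample from $\mathsf{D}(z;\theta,\dots,\theta)$ consists of $a-2$ zeros together with a sample from $U(y,\cdot)$. Here $n+a=N-n$ and $p=N-n-1$, so (\ref{OO}) gives
\[
UP_\nu(y)=\frac{(\theta p)_\nu}{(\theta(N-n))_\nu}P_\nu(y,1),\qquad\nu\in\Y_{n+1}.
\]
Expanding by (\ref{branching}) and changing to the basis $h_\mu$, we obtain (\ref{link}). By rationality, $L_{a,2}=L$ for every $a>1$.

\paragraph{Step 3} We pass to general $b$. Suppose that $a+b>3$, and that $N$ is such that $E_\nu\ne E_\mu$ whenever $|\nu|\ne|\mu|$. By (\ref{energy}), the second condition excludes only countably many values of $N$. Put
\[
D=L_{a,b}-L_{a+b-2,2}=L_{a,b}-L .
\]
By Steps 1 and 2, the part of degree $|\nu|$ of $UP_\nu$ is the same for both pairs of parameters. It is a multiple of $P_\nu$ if $\nu_{n+1}=0$, and it is zero otherwise. The factor $(\theta p)_\nu$ cancels from diagonal entries, so $D(\nu,\mu)=0$ whenever $|\mu|\ge|\nu|$.

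The two pairs of parameters have the same $N$, so (\ref{matrixintertwining}) gives $\R^{(n+1)}D=D\R^{(n)}$. Suppose that $D\ne0$, and choose a nonzero entry $D(\nu,\mu)$ with $|\nu|-|\mu|\ge1$ as small as possible. Comparing $(\nu,\mu)$ entries gives $E_\nu D(\nu,\mu)=E_\mu D(\nu,\mu)$, a contradiction. Thus $L_{a,b}=L$, and by rationality this holds for all $a,b>1$. This is the first identity in (\ref{Uh}), and the second is equivalent to it by (\ref{adjoint}).

\paragraph{Step 4} The entries of $L$ are nonnegative because $N>2n$. Comparing total masses in (\ref{Uh}) shows that its rows sum to $1$. Exponentiating (\ref{matrixintertwining}) gives the first identity in (\ref{dualintertwining}). Finally, the only $\mu\prec(m^{n+1})$ is $(m^n)$, so
\[
\big(R^{(n+1)}(t)L\big)\big((m^{n+1}),\cdot\big)=R^{(n)}(t)\big((m^n),\cdot\big).
\]
Letting $m\to\infty$ gives the second identity.
\end{proof}

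\begin{proof}[Proof of Theorem \ref{ThmGibbs}]
Regard $\Y_n$ as a subset of $\Y_{n+1}$, and let $(\xi_\ell)_{\ell\ge0}$ be the Markov chain on $\Y_n$ with transition matrix $L$. By Theorem \ref{ThmDual}(i) and (\ref{matrixintertwining}), this matrix commutes with $\R$. Since $\Lambda h_\nu^{(n)}=h_\nu^{(n+1)}$, we have
\begin{align}\label{Sh}
Sh_\nu=\sum_\mu L(\nu,\mu)h_\mu,\qquad
\rho_\nu:=L(\nu,\nu)=\frac{(\theta n)_\nu\,(\theta(N-n-1))_\nu}{(\theta(n+1))_\nu\,(\theta(N-n))_\nu}.
\end{align}
In particular $\rho_{(1)}=\rho$. As $N>2n$, we have $\frac1{n+1}\le1-\rho\le\frac2{n+1}$ and $\kappa=O(N^2)$. It follows that
\begin{align}\label{rhoestimate}
\ell_n=O(n\log N)=o(n^2),\qquad\text{and}\qquad \rho_\nu=\rho^{|\nu|}\big(1+O(n^{-2})\big)\ \text{ for fixed }\nu .
\end{align}

\paragraph{Step 1} We show that, for fixed parameters and every $\ell\ge0$,
\begin{align}\label{sepGibbs}
1-\sep\big(S^\ell(1_n,\cdot)\big)=\lim_{m\to\infty}\PP_{(m^n)}(\xi_\ell=\emptyset).
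\end{align}
Call the probability on the right $q_m$. By reversibility and (\ref{Sh}), the measure $(h_{(m^n)}\M)S^\ell$ has density $\sum_\mu L^\ell((m^n),\mu)h_\mu$ with respect to $\M$. By (\ref{concentration}), this measure converges weakly to $S^\ell(1_n,\cdot)$. The density is everywhere at least $q_m$. By (\ref{hbound}), for $\epsilon\le\frac12$ it is at most $q_m+C\epsilon$ on the open set $B_\epsilon=\{y\in W^n:y_n<\epsilon\}$. So every limit point $q$ of $q_m$ satisfies
\[
S^\ell(1_n,\cdot)\ge q\M,\qquad S^\ell(1_n,B_\epsilon)\le(q+C\epsilon)\M(B_\epsilon).
\]
Letting $\epsilon\to0$ proves (\ref{sepGibbs}).

\paragraph{Step 2} We find a self-duality for $\xi$. For any $a',b'>1$ with $a'+b'=a+b$, the Gibbs sampler with parameters $(a',b')$ is reversible and satisfies (\ref{Sh}) with the same $L$. So its Gram matrix $\Psi(\nu,\mu)=\int h_\nu h_\mu\,d\M$ satisfies $L\Psi=\Psi L^{\mathsf T}$. Letting $b'\downarrow1$, the same is true for the parameters $(a+b-1,1)$, to which $\Psi$ refers from now on. Thus
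\begin{align}\label{selfduality}
\E_\nu\Psi(\xi_\ell,\mu)=\E_\mu\Psi(\nu,\xi_\ell).
\end{align}
Adding boxes one at a time in (\ref{HuaKadell}) gives
\begin{align}\label{Psi}
\Psi(\nu,\mu)=\prod_{\square\in\nu}\prod_{\square'\in\mu}\phi\big(\theta N+c(\square)+c(\square')\big),\qquad
\phi(u)=1+\frac{\theta}{(u-\theta)(u+1)} .
\end{align}
All the arguments of $\phi$ here exceed $\theta$. Since $p=N-n$ for these parameters, (\ref{concentration}) gives
\[
\lim_{m\to\infty}\Psi((m^n),\mu)=H(\mu):=\frac{(\theta N)_\mu}{(\theta(N-n))_\mu}.
\]
Define
\[
\eta=\frac{n}{N-n},\qquad \delta=\frac1{(N-1)(\theta N+1)},\qquad Z(\nu)=\frac{\Psi(\nu,(1))-1}{\delta},
\]
so that $H((1))=1+\eta$ and $\kappa=\eta/\delta$. Taking $\mu=(1)$ in (\ref{selfduality}) yields
\begin{align}\label{mean}
\E_\nu Z(\xi_\ell)=\rho^\ell Z(\nu),\qquad \lim_{m\to\infty}Z((m^n))=\kappa .
\end{align}
By (\ref{Psi}), $Z$ is increasing under inclusion of diagrams, and $Z(\nu)=|\nu|+O(1/N)$ for fixed $\nu$.

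\paragraph{Step 3} We prove that, uniformly in $\ell\le\ell_n$ and with $C$ depending only on $\theta$,
\begin{align}\label{variance}
\limsup_{m\to\infty}\operatorname{Var}_{(m^n)}Z(\xi_\ell)\le C\kappa\rho^\ell+o(1)\,(\kappa\rho^\ell)^2 .
\end{align}
Give the diagrams $(2)$ and $(1,1)$ the weights $\pi_{(2)}=\theta/(1+\theta)$ and $\pi_{(1,1)}=1/(1+\theta)$. The content $c$ of their second box is $1$ and $-\theta$ respectively, so it has mean zero under $\pi$. The function $\phi$ is positive, decreasing and convex on $(\theta,\infty)$, and products of such functions are convex. Jensen's inequality applied to (\ref{Psi}) therefore gives $\Psi(\nu,(1))^2\le\sum_\mu\pi_\mu\Psi(\nu,\mu)$. By (\ref{selfduality}),
\begin{align}\label{secondmoment}
\limsup_{m\to\infty}\E_{(m^n)}\big(1+\delta Z(\xi_\ell)\big)^2\le\sum_{|\mu|=2}\pi_\mu\,\E_\mu H(\xi_\ell).
\end{align}

Fix $\mu$ with $|\mu|=2$. On the three states $\mu,(1),\emptyset$, the matrix $\R$ has the distinct eigenvalues $-2(\theta N+c)$, $-\theta N$ and $0$. The corresponding left eigenvectors are
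\[
(1,-\alpha_\mu,\alpha_\mu-1),\quad(0,1,-1),\quad(0,0,1),\qquad\text{where }\alpha_\mu=2-\frac{2c}{\theta N+2c}.
\]
Since $L$ commutes with $\R$, they are also left eigenvectors of $L$. By triangularity the eigenvalues are $\rho_\mu$, $\rho$ and $1$. Hence
\[
\E_\mu H(\xi_\ell)=1+\alpha_\mu\eta\rho^\ell+\big(H(\mu)-1-\alpha_\mu\eta\big)\rho_\mu^\ell .
\]
We estimate the terms in turn. As $c$ has mean zero, $\sum_\mu\pi_\mu\alpha_\mu=2+O(N^{-2})=2+O(\delta)$. Next, $H(\mu)=(1+\eta)\big(1+\frac{\theta n}{\theta(N-n)+c}\big)$ and $n/N<\eta<1$, so
\[
H(\mu)-1-\alpha_\mu\eta=\eta^2+O(\eta/N)=\eta^2\big(1+O(1/n)\big).
\]
Finally, $\rho_\mu^\ell=\rho^{2\ell}(1+o(1))$ by (\ref{rhoestimate}). The right side of (\ref{secondmoment}) is thus
\[
(1+\eta\rho^\ell)^2+O(\delta\eta\rho^\ell)+o(\eta^2\rho^{2\ell}).
\]
Subtracting the squared mean given by (\ref{mean}) and dividing by $\delta^2$, we get (\ref{variance}).

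\paragraph{Step 4} We conclude by following the last few boxes. Let $z=e^{-s}$, so that $\kappa\rho^{\ell_n}\to z$, and fix an integer $K>z$. Since $\rho\to1$ and $\kappa\to\infty$, we can choose $0\le\ell_n'\le\ell_n$ with $\kappa\rho^{\ell'_n}\to K$. Then
\[
(\ell_n-\ell_n')(1-\rho)\to\log(K/z).
\]
For large $n$, the inequality $Z(\nu)\le2K$ forces $|\nu|\le2K$, since otherwise $\nu$ contains a diagram with $2K+1$ boxes. On diagrams with at most $2K$ boxes, $Z(\nu)=|\nu|+o(1)$. So (\ref{mean}), (\ref{variance}) and Chebyshev's inequality give
\begin{align}\label{Chebyshev}
\limsup_{n\to\infty}\limsup_{m\to\infty}\PP_{(m^n)}\Big(\big||\xi_{\ell_n'}|-K\big|>K^{2/3}\Big)\le4CK^{-1/3}.
\end{align}

Now let $|\nu|\le2K$. By (\ref{rhoestimate}), the probability of leaving $\nu$ in one step is $(1-\rho)(|\nu|+o(1))$. By (\ref{mean}), the expected decrease of $Z$ in one step is $(1-\rho)Z(\nu)$, so the expected number of boxes lost is also $(1-\rho)(|\nu|+o(1))$. It follows that exactly one box is lost with probability $(1-\rho)(|\nu|+o(1))$, and more than one with probability $o(1-\rho)$. Therefore, if each step is given duration $1-\rho$, the size of $\xi$ converges to the death process in which boxes disappear independently at rate $1$. In particular,
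\[
\PP_\nu\big(\xi_{\ell_n-\ell_n'}=\emptyset\big)\to(1-z/K)^{|\nu|}.
\]
Combine this with (\ref{sepGibbs}), (\ref{Chebyshev}) and the Markov property at time $\ell_n'$. Every limit point of $1-\sep(S^{\ell_n}(1_n,\cdot))$ then lies within $4CK^{-1/3}$ of the interval
\[
\Big[(1-z/K)^{K+K^{2/3}},\ (1-z/K)^{K-K^{2/3}}\Big].
\]
Letting $K\to\infty$ shows that the limit exists and equals $e^{-z}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Anderson} {\sc G. W. Anderson,} \textit{A short proof of Selberg's generalized beta formula}, Forum Math. 3, 415-417, (1991).

\bibitem{Assiotis} {\sc T. Assiotis,} \textit{Intertwinings for general $\beta$-Laguerre and $\beta$-Jacobi processes}, J. Theoret. Probab. 32, (2019); arXiv:1609.03764.

\bibitem{BF} {\sc T. H. Baker, P. J. Forrester,} \textit{The Calogero-Sutherland model and generalized classical polynomials}, Comm. Math. Phys. 188, 175-216, (1997).

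\bibitem{CL} {\sc E. C\'epa, D. L\'epingle,} \textit{Diffusing particles with electrostatic repulsion}, Probab. Theory Related Fields 107, 429-449, (1997).

\bibitem{Chan} {\sc S. Chan-Ashing,} \textit{On the cutoff phenomenon for Dyson-Jacobi processes}, arXiv:2601.20390, (2026).

\bibitem{CP} {\sc K. Coulibaly-Pasquier,} \textit{Cutoff in separation profile for the flat torus, sphere, and projective spaces}, arXiv:2603.22997, (2026).

\bibitem{Demni} {\sc N. Demni,} \textit{$\beta$-Jacobi processes}, Adv. Pure Appl. Math. 1, 325-344, (2010).

\bibitem{DF} {\sc P. Diaconis, J. A. Fill,} \textit{Strong stationary times via a new form of duality}, Ann. Probab. 18, 1483-1522, (1990).

\bibitem{DKS} {\sc P. Diaconis, K. Khare, L. Saloff-Coste,} \textit{Gibbs sampling, exponential families and orthogonal polynomials}, Statist. Sci. 23, 151-178, (2008).

\bibitem{JackDual} \textit{Duality of an infinite-dimensional diffusion with the Jack parameter}, preprint, arXiv:2612.08784, (2026).

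\bibitem{EG} {\sc S. N. Ethier, R. C. Griffiths,} \textit{The transition function of a Fleming-Viot process}, Ann. Probab. 21, 1571-1590, (1993).

\bibitem{EK} {\sc S. N. Ethier, T. G. Kurtz,} \textit{Markov Processes: Characterization and Convergence}, Wiley, (1986).

\bibitem{Forrester} {\sc P. J. Forrester,} \textit{Log-gases and random matrices}, Princeton University Press, (2010).

\bibitem{GorinShkolnikov} {\sc V. Gorin, M. Shkolnikov,} \textit{Multilevel Dyson Brownian motions via Jack polynomials}, Probab. Theory Related Fields 163, 413-463, (2015).

\bibitem{GM} {\sc P. Graczyk, J. Ma{\l}ecki,} \textit{Strong solutions of non-colliding particle systems}, Electron. J. Probab. 19, 1-21, (2014).

\bibitem{Griffiths80} {\sc R. C. Griffiths,} \textit{Lines of descent in the diffusion approximation of neutral Wright-Fisher models}, Theoret. Population Biol. 17, 37-50, (1980).

\bibitem{Griffiths84} {\sc R. C. Griffiths,} \textit{Asymptotic line-of-descent distributions}, J. Math. Biol. 21, 67-75, (1984).

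\bibitem{GS} {\sc R. C. Griffiths, D. Span\`o,} \textit{Diffusion processes and coalescent trees}, arXiv:1003.4650, (2010).

\bibitem{Kadell93} {\sc K. W. J. Kadell,} \textit{An integral for the product of two Selberg-Jack symmetric polynomials}, Compositio Math. 87, 5-43, (1993).

\bibitem{Kadell97} {\sc K. W. J. Kadell,} \textit{The Selberg-Jack symmetric functions}, Adv. Math. 130, 33-102, (1997).

\bibitem{KS25} {\sc Y. Kawamoto, G. Shibukawa,} \textit{The intertwining property for $\beta$-Laguerre processes and integral operators for Jack polynomials}, arXiv:2505.23139, (2025).

\bibitem{KS26} {\sc Y. Kawamoto, G. Shibukawa,} \textit{Transforms between multivariate Laguerre and Meixner polynomials and their applications to gateways}, arXiv:2611.13932, (2026).

\bibitem{Korotkikh} {\sc S. Yu. Korotkikh,} \textit{Transition functions of diffusion processes on the Thoma simplex}, Funct. Anal. Appl. 54, (2020).

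\bibitem{Lassalle} {\sc M. Lassalle,} \textit{Une formule du bin\^ome g\'en\'eralis\'ee pour les polyn\^omes de Jack}, C. R. Acad. Sci. Paris S\'er. I 310, 253-256, (1990).

\bibitem{Macdonald} {\sc I. G. Macdonald,} \textit{Symmetric Functions and Hall Polynomials}, Second Edition, Oxford University Press, (1995).

\bibitem{OO} {\sc A. Okounkov, G. Olshanski,} \textit{Shifted Jack polynomials, binomial formula, and applications}, Math. Res. Lett. 4, 69-78, (1997).

\bibitem{Rains} {\sc E. M. Rains,} \textit{Transformations of elliptic hypergeometric integrals}, Ann. of Math. 171, 169-243, (2010).

\bibitem{RS} {\sc K. Ramanan, M. Shkolnikov,} \textit{Intertwinings of $\beta$-Dyson Brownian motions of different dimensions}, arXiv:1608.01597, (2016).

\bibitem{Tavare} {\sc S. Tavar\'e,} \textit{Line-of-descent and genealogical processes, and their applications in population genetics models}, Theoret. Population Biol. 26, 119-164, (1984).

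\bibitem{Zhou} {\sc Y. Zhou,} \textit{Transition density of an infinite-dimensional diffusion with the Jack parameter}, arXiv:2102.12681, (2021).

\end{thebibliography}
\end{document}
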